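\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tilde{n}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\FERMI}{\mathrm{FERMI}}

\title{Optimal Dimension-Free Rates for Private and Fair Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ silos, each holding $\tn$ records, want to train a fair classifier with $d$ parameters while hiding every person's demographic attribute from the server and from each other. Gupta, Poornash, Lowy and Razaviyayn solve this problem under inter-silo record-level differential privacy (ISRL-DP). On a nonconvex fairness-regularized objective, they reach squared gradient norm $O(\sqrt{d\ln(1/\delta)}/(\eps\tn\sqrt N))$. In the same setting we obtain
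\[
\widetilde O\left(\min\left\{\frac{1}{\eps^2\tn N},\ \frac{1}{\eps\tn\sqrt N}\right\}\right),
\]
which does not depend on $d$. The first term is attained with $\delta=0$ by an algorithm that collects one randomized message per person and never reads the attributes again. We also prove a lower bound against fully interactive protocols. It shows that our rate is optimal up to logarithms for $\eps\le1$, small $\delta$ and $d\ge\tn\ge8$. The upper bounds extend to all smooth nonconvex-strongly concave min-max problems with a private discrete attribute.
\end{abstract}

\section{Introduction}

A lender or hospital that wants its model to treat demographic groups equally must know which group each training record belongs to. This information is often legally protected, and it is often spread over institutions that trust neither one another nor a coordinating server. \emph{Inter-silo record-level differential privacy} (ISRL-DP) \cite{LR23} models this situation by asking that everything a silo sends be differentially private.

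Gupta et al.~\cite{GPLR24} study fair learning under ISRL-DP through the FERMI objective of \cite{fermi}, which adds a $\chi^2$ dependence penalty to a smooth, possibly nonconvex loss. Only the sensitive attributes are private. With $N$ silos of $\tn$ records each, write
\[
n=N\tn,\qquad \gamma=\frac{1}{\eps\tn\sqrt N},\qquad \gamma_\delta=\gamma\sqrt{\ln(1/\delta)} .
\]
Their main theorem \cite[Theorem 3.4]{GPLR24} says that, with $k$ groups and $l$ classes, their algorithm SteFFLe achieves
\begin{equation}\label{eq:old}
\E\|\nabla\FERMI(\hat\theta)\|^2=O\big(\sqrt{\max(d,kl)}\;\gamma_\delta\big).
\end{equation}
This bound becomes vacuous for large models. Yet the secret consists of only $n$ symbols from $[k]$, however large the model is. We show that the dimension can be removed from \eqref{eq:old}, and we determine the best rate that remains.

\paragraph{Prior work.}
The centralized case of \eqref{eq:old} is due to \cite{LGR23}. Variance reduction improves bounds of this type to $(\sqrt d\,\gamma_\delta)^{4/3}$. This is known for minimization with a trusted curator \cite{Arora23} and under ISRL-DP \cite{LGhR23}, and for min-max problems with a curator \cite{Zhang25,Xu26}. It is the best rate we know of for general smooth nonconvex losses under ISRL-DP. A curator who runs the exponential mechanism over a bounded set can reach $\widetilde O(d^{4/3}/(\eps n)^2)$ for minimization \cite{LUW24}, but needs the pooled data. The excess risk of private fair federated classifiers is studied in \cite{XY26}.

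When only a discrete attribute is private, dimension-free bounds are known for \emph{convex} losses, both with a curator \cite{Ghazi21,Ghazi24} and in the local model \cite{Chua26}. Ghazi et al.~\cite{Ghazi24} answer adaptive gradient queries with squared error $\widetilde O(1/(\eps n))$. Their method applies to nonconvex losses too, so it covers our upper bound for $N=1$ up to logarithms. Running it separately in each silo guarantees only $\widetilde O(1/(\eps\tn))$, because the silos' errors are biased and need not average out. Randomized response \cite{Warner65} was applied to fair learning in \cite{MOS20}.

Our algorithm draws on adaptive data analysis. It uses learners that update only after a mistake \cite{HR10,GRU12} and a description-length argument \cite{Dwork15}. Hierarchies of such learners were recently used to answer adaptive statistical queries by Gribelyuk et al.~\cite{Grib26}, and to release adaptive linear queries privately by Nikolov and Tang \cite{NT26}. We claim no priority for this layering idea. Lemma~\ref{lem:adaptive} is a version that works from a fixed set of local reports, and we prove it in full.

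\paragraph{Contributions.}
We address the following question.
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
How small can an ISRL-DP protocol make the gradient of a nonconvex fair learning objective, if the model may be arbitrarily large?
\end{minipage}}
\end{center}
We answer it up to logarithmic factors.
\begin{enumerate}
\item \textbf{A dimension-free rate from one private message.} Our algorithm ReFFLe achieves $O(\ln^5 n/(\eps^2n))$ under pure ISRL-DP (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). It needs neither the strong concavity nor the public group frequencies used in \cite{GPLR24}.
\item \textbf{An improvement of \eqref{eq:old} in every regime.} Under the hypotheses of \cite{GPLR24}, a second protocol achieves $O(\gamma_\delta)$ (Theorem~\ref{thm:all}). This removes the factor $\sqrt d$ and adds no logarithm.
\item \textbf{A matching lower bound.} For $d\ge\min(\tn,1/\gamma)$, no interactive protocol beats the smaller of these two rates by more than logarithmic factors (Theorem~\ref{thm:lower}).
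\end{enumerate}
The table compares the rates, without logarithms and for $\gamma\le1$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\E\|\nabla\FERMI(\hat\theta)\|^2$ & $\eps=1$, $N=\tn=d=\sqrt n$\\
\midrule
SteFFLe \cite{GPLR24} & $\sqrt d\,\gamma$ & $n^{-1/2}$\\
Variance reduction, after \cite{LGhR23,Zhang25} & $(\sqrt d\,\gamma)^{4/3}$ & $n^{-2/3}$\\
Our upper bound & $\min\{1/(\eps^2n),\ \gamma,\ (\sqrt d\,\gamma)^{4/3}\}$ & $n^{-1}$\\
Our lower bound & $\min\{1/(\eps^2n),\ \gamma,\ d\gamma^2\}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
The same upper bounds hold for general nonconvex-strongly concave min-max problems with a private attribute (Theorem~\ref{thm:minmax}).

\section{Problem Setting and Preliminaries}

Record $i\in[n]$ has features $x_i$, a label $y_i\in[l]$ and a sensitive attribute $s_i\in[k]$. We assume $n\ge2$. Let $\bs\in\{0,1\}^{nk}$ have entries $\bs_{ir}=\mathbf 1\{s_i=r\}$. The model $\theta\in\R^d$ assigns class $u$ to record $i$ with probability $\FF_{iu}(\theta)=\FF_u(x_i,\theta)$. Put
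\[
p_r=\frac1n\sum_i\bs_{ir},\qquad q_u(\theta)=\frac1n\sum_i\FF_{iu}(\theta),\qquad P_{ru}(\theta)=\frac1n\sum_i\bs_{ir}\FF_{iu}(\theta).
\]
Demographic parity holds on the data when $P_{ru}=p_rq_u$ for all $r,u$. With $\widehat{\mathcal L}(\theta)=\frac1n\sum_i\ell(\theta,x_i,y_i)$, a weight $\lambda>0$ and the convention $0/0=0$, the objective is
\[
\FERMI(\theta)=\widehat{\mathcal L}(\theta)+\lambda\Big(\sum_{r,u}\frac{P_{ru}(\theta)^2}{p_r\,q_u(\theta)}-1\Big).
\]

A protocol has finitely many rounds. Each message is a randomized function of earlier messages, the non-sensitive data and the sender's own attributes. The \emph{transcript} consists of all messages, including the server's output.

\begin{definition}[ISRL-DP for sensitive attributes]\label{def:dp}
A protocol is $(\eps,\delta)$-ISRL-DP if $\Pi(O)\le e^\eps\Pi'(O)+\delta$ for every event $O$, whenever $\Pi$ and $\Pi'$ are the transcript laws on two data sets that differ only in one attribute $s_i$.
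\end{definition}

In \cite{GPLR24} the requirement is phrased for the messages of each silo separately. Our algorithms also satisfy that phrasing, since their privacy proofs hold for any behavior of the other parties.

We call a function $\beta$-smooth if its gradient is $\beta$-Lipschitz.

\begin{assumption}\label{ass:basic}
Each $\ell(\cdot,x_i,y_i)$ is $G$-Lipschitz and $\beta$-smooth on $\R^d$, and each $\FF_{iu}$ is $\beta$-smooth on $\R^d$. Every $p_r$ is at least $\rho>0$. The initial point satisfies $\FERMI(\theta_0)-\inf\FERMI\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass:extra}
The frequencies $p_r$ are given to the algorithm as public constants, and $q_u(\theta)\ge\mu_0>0$ for all $u$ and $\theta$.
\end{assumption}

The proof of \eqref{eq:old} uses both assumptions. In particular, the bound on $q_u$ is what makes its min-max reformulation uniformly strongly concave. In statements about FERMI, $O(\cdot)$ hides dependence on $G,\beta,\Delta,\lambda,\rho,k,l$, and on $\mu_0$ when Assumption~\ref{ass:extra} is in force. Since $k\le1/\rho$ and $l\le1/\mu_0$, the constants hidden in \eqref{eq:old} already bound $k$ and $l$.

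\section{A Dimension-Free Framework for Private and Fair Federated ERM}

For fixed $\theta$, the quantities $p_r$, $P_{ru}(\theta)$ and $J_{ru}(\theta):=\nabla P_{ru}(\theta)$ are linear in $\bs$. Each has the form $A\bs$ for a matrix $A$ that depends only on non-sensitive data. Let $\mathcal M(\theta)$ be the list of these at most $3kl$ matrices. Applying them to any vector $\hat\bs\in\R^{nk}$ gives estimates $\hat p_r$, $\hat P_{ru}$ and $\hat J_{ru}$. Let $\hat\pi_{ru}$ be $\hat P_{ru}/q_u$ clipped to $[0,1]$, and define
\begin{equation}\label{eq:plugin}
g(\theta,\hat\bs)=\nabla\widehat{\mathcal L}(\theta)+\lambda\sum_{r,u}\frac{2\hat\pi_{ru}\hat J_{ru}-\hat\pi_{ru}^2\nabla q_u(\theta)}{\max(\hat p_r,\rho)} .
\end{equation}
For $\hat\bs=\bs$ this equals $\nabla\FERMI(\theta)$.

If $\hat\bs$ comes from randomized response, then \eqref{eq:plugin} has squared error about $1/(\eps^2n)$ at any \emph{fixed} $\theta$, in every dimension. The difficulty is that the iterates depend on $\hat\bs$, so a large model can fit the noise. A union bound over $\theta$ would bring back a factor $d$. Fresh noise in each of $T$ steps would cost a factor $T$.

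We instead collect $L\approx\ln n$ independent reports $\bb^1,\dots,\bb^L$ of $\bs$ at the start. Training uses the first report. Each further report is consulted only to detect and repair overfitting to the previous one.

\subsection{ISRL-DP Fair Federated Learning via ReFFLe}

For a matrix $A$ with $nk$ columns, define a list $V(A)$ of at most $nk$ unit vectors as follows. If $A$ has at most $nk$ rows, take its normalized nonzero rows. Otherwise take its right singular vectors. In both cases, for every $\mathbf e\in\R^{nk}$ and $\alpha\ge0$,
\begin{equation}\label{eq:frob}
|\langle v,\mathbf e\rangle|\le\alpha\ \text{ for all }v\in V(A)\quad\Longrightarrow\quad\|A\mathbf e\|\le\alpha\|A\|_F .
\end{equation}
Given a bound $Q$ on the total number of vectors to be tested, set
\begin{equation}\label{eq:params}
L=\lceil\ln(nk)\rceil,\qquad\sigma=3L/\eps,\qquad\Lambda=\ln(8QLn),\qquad\tau=\sigma\sqrt{24\Lambda}.
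\end{equation}

\begin{algorithm}[ht]
\caption{ReFFLe: Report-Once Fair Federated Learning}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $T=n$, $Q=3k^2ln^2$, $B=\beta(1+8\lambda kl/\rho)$ and $\phi=1/(1+e^{\eps/(2L)})$.
\STATE Each silo makes $L$ copies of each of its bits $\bs_{ir}$ and flips each copy independently with probability $\phi$. Let $\bb^a_{ir}=(\text{copy }a-\phi)/(1-2\phi)$.\label{line:report}
\STATE Initialize the correctors $\bc_1=\dots=\bc_{L-1}=0\in\R^{nk}$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $V_t$ be the concatenation of the lists $V(A)$ for $A\in\mathcal M(\theta_t)$.
\STATE $\hat\bs_t\gets\textsc{Correct}(V_t)$ and $\theta_{t+1}\gets\theta_t-g(\theta_t,\hat\bs_t)/B$.
\ENDFOR
\STATE \textbf{Return} $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Correct}(V)$. The correctors persist between calls.}\label{alg:correct}
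\begin{algorithmic}[1]
\FOR{$a=1,\dots,L-1$}
\WHILE{some $v\in V$ has $|\langle v,\bb^{a+1}-\bb^a-\bc_a\rangle|>\tau$}
\STATE For the first such $v$, set $\bc_a\gets\bc_a+\tau\,\mathrm{sign}(\langle v,\bb^{a+1}-\bb^a-\bc_a\rangle)\,v$.
\ENDWHILE
\ENDFOR
\STATE \textbf{Return} $\bb^1+\bc_1+\dots+\bc_{L-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\eps,0)$-ISRL-DP, with no condition on the attributes.
\end{theorem}

Appendix~\ref{app:privacy} contains the proof. Our main result is the following convergence guarantee.

\begin{theorem}\label{thm:utility}
Grant Assumption~\ref{ass:basic} and let $0<\eps\le\ln n$. In every dimension $d$, Algorithm~\ref{alg:main} satisfies
\[
\E\|\nabla\FERMI(\hat\theta)\|^2=O\left(\frac{\ln^5n}{\eps^2\,\tn N}\right).
\]
\end{theorem}

The proof, in Appendix~\ref{app:utility}, tracks the number $K_a$ of updates to corrector $a$. Every report after the first influences training only through these updates, and each update takes $O(\ln n)$ bits to describe. This forces $5K_a\le K_{a-1}+K_{a+1}$ with high probability. The counts therefore decay geometrically, and the last report is never overfit. A separate argument shows that the fairness penalty stays well behaved when a class probability $q_u$ approaches zero.

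\subsection{The Optimal Rate}

When there are fewer than about $1/\eps^2$ silos, it is better to add noise to silo-level sums than to single records. Our second protocol fits $\hat\bs$ to such sums by online least squares. We also record the variance-reduced rate, so that one statement covers every regime.

\begin{theorem}\label{thm:all}
Grant Assumptions~\ref{ass:basic} and~\ref{ass:extra}, and let $\delta\in(0,1)$ and $0<\eps\le2\ln(1/\delta)$. There is an $(\eps,\delta)$-ISRL-DP algorithm with
\[
\E\|\nabla\FERMI(\hat\theta)\|^2=O\left(\min\left\{\frac{\ln^5n}{\eps^2\tn N},\ \ \frac{\sqrt{\ln(1/\delta)}}{\eps\tn\sqrt N},\ \ \bigg(\frac{\sqrt{d\ln(1/\delta)}}{\eps\tn\sqrt N}\bigg)^{4/3}\right\}\right),
\]
where the first term is omitted if $\eps>\ln n$.
\end{theorem}

The third term adapts known techniques \cite{Arora23,LGhR23,Zhang25}. Ignoring logarithms, the first term is smaller than the third as soon as $d>\eps^{-1}\sqrt{\tn/N}$. This holds in every dimension when $\eps^2N>\tn$.

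\begin{theorem}\label{thm:lower}
Let $N,d\ge1$, $\tn\ge8$, $\eps\in(0,1]$ and $0\le\delta\le\eps/(8\sqrt N)$. There are a model, a loss and non-sensitive data with $k=l=2$ and $\lambda=1$ for which the following holds. For every $(\eps,\delta)$-ISRL-DP protocol, there are attributes satisfying Assumptions~\ref{ass:basic} and~\ref{ass:extra}, with $G=\beta=\Delta=1$, $\rho=1/8$ and $\mu_0=1/2$, on which
\[
\E\|\nabla\FERMI(\hat\theta)\|^2\ge c\min\left\{1,\ \frac1{\eps^2\tn N},\ \frac1{\eps\tn\sqrt N},\ \frac d{\eps^2\tn^2N}\right\}.
\]
Here $c>0$ is a universal constant.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. If $d\ge\min(\tn,\eps\tn\sqrt N)$, the last term can be dropped. So in the range of Theorem~\ref{thm:lower}, for such $d$ and for $\delta>0$, the minimax rate is
\[
\min\left\{1,\ \frac1{\eps^2\tn N},\ \frac1{\eps\tn\sqrt N}\right\}
\]
up to a factor $O(\ln^5n+\sqrt{\ln(1/\delta)})$.

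\section{Consequences for Different Modes of Centralization}

\paragraph{Decentralized non-sensitive data.}
When $V(A)$ consists of rows, every vector in Algorithm~\ref{alg:correct} splits into one block per silo, and each silo can compute its own block. The server only adds partial inner products, squared norms and gradients, and announces updates. Feature vectors need not be pooled. Rows are always used when $d\le nk$. For larger $d$ they can still be used with $Q=nkl(d+2)$, which turns one factor $\ln n$ in Theorem~\ref{thm:utility} into $\ln(nd)$. There are $n$ gradient steps and, by Lemma~\ref{lem:adaptive}, at most $Lnk$ updates. Hence $O(n\ln n)$ rounds suffice.

\paragraph{Attributes held elsewhere.}
Only line~\ref{line:report} of Algorithm~\ref{alg:main} reads the attributes, and it treats each person separately. The guarantee is thus the same whether one agency, many silos or the individuals themselves hold them. The reports can be reused for other models and other values of $\lambda$ at no further privacy cost.

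\paragraph{A trusted curator.}
The bound \eqref{eq:old} is $\sqrt N$ times its centralized counterpart. For constant $\eps\le1$ and $d\ge n$, Theorem~\ref{thm:lower} with $N=1$ shows that even a curator incurs $\Omega(1/n)$. By Theorem~\ref{thm:utility}, decentralization then costs only logarithmic factors.

\section{Conclusion and Discussion}

We determined, up to logarithms, the best dimension-free stationarity rate for fair federated learning with private attributes. Some questions remain. Our bounds need not match when $d<\min(\tn,1/\gamma)$, and we have not optimized the factor $\ln^5n$. Unlike SteFFLe, our algorithms use full batches, and our dimension-free bounds rely on features and labels being non-sensitive. We report no experiments.

\appendix

\section{ReFFLe and Its Variants: Privacy}\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Changing $s_i$ changes two bits of $\bs$, and hence the laws of $2L$ independent copies. Each copy has likelihood ratio at most $(1-\phi)/\phi=e^{\eps/(2L)}$. So the reports are $(\eps,0)$-DP. Everything after line~\ref{line:report} is post-processing.
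\end{proof}

The other two protocols use a \emph{noisy sum with parameters $(R,S)$}. Its input is a family of vector-valued maps $\psi_i$ on $[k]$ with $\|\psi_i(r)\|\le S$ for all $i,r$. The maps and the bound $S$ may depend on earlier messages and non-sensitive data. Each silo sends its own part of $\frac1n\sum_i\psi_i(s_i)$ plus independent Gaussian noise of variance $32RS^2\ln(1/\delta)/(\eps n)^2$ per coordinate. The server adds the $N$ messages, so the total noise has variance $32RS^2\gamma_\delta^2$ per coordinate.

\begin{lemma}\label{lem:gauss}
Let $\eps\le2\ln(1/\delta)$. Suppose a protocol reads the attributes only through at most $R_1$ noisy sums with $R=R_1$ and at most $R_2$ noisy sums with $R=R_2$, on a fixed schedule. Then it is $(\eps,\delta)$-ISRL-DP.
\end{lemma}

\begin{proof}
We use three facts about zero-concentrated DP (zCDP) from \cite{BS16}. Gaussian noise of variance $v$ makes a statistic of $\ell_2$-sensitivity $a$ satisfy $a^2/(2v)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP.

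One attribute affects one silo's part of a sum, by at most $2S/n$. Each sum therefore costs $\eps^2/(16R\ln(1/\delta))$, and the total is $\varrho\le\eps^2/(8\ln(1/\delta))$. Then $\varrho+2\sqrt{\varrho\ln(1/\delta)}\le\eps/4+\eps/\sqrt2\le\eps$.
\end{proof}

\section{ReFFLe and Its Variants: Utility}\label{app:utility}

We first analyze Algorithm~\ref{alg:correct}. We then treat general min-max problems, and finally prove Theorems~\ref{thm:utility} and~\ref{thm:all}.

\subsection{Accuracy of the Correctors}

\begin{lemma}\label{lem:adaptive}
Let $\eps\le\ln n$. Generate reports as in line~\ref{line:report} of Algorithm~\ref{alg:main}, and use the parameters \eqref{eq:params}. Suppose \textsc{Correct} is called on lists $V_0,\dots,V_{T-1}$ of at most $Q/T$ unit vectors each, where $V_t$ is a fixed function of the earlier outputs $\hat\bs_0,\dots,\hat\bs_{t-1}$. Then each corrector is updated at most $nk$ times. Moreover, with probability at least $1-1/n$,
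\[
|\langle v,\hat\bs_t-\bs\rangle|\le L\tau\qquad\text{for all $t$ and all }v\in V_t .
\]
\end{lemma}

\begin{proof}
The entries of the reports are independent, and $\E\bb^a=\bs$. All entries, and hence their means, lie in a fixed interval of length
\[
\frac1{1-2\phi}=\coth\frac{\eps}{4L}\le1+\frac{4L}{\eps}\le2\sigma .
\]
For the analysis, put $\bb^{L+1}=\bs$ and add a corrector $\bc_L$. It follows the same update rule as the others but is left out of the output, so it does not affect the run. For $a\in[L]$, let $\bd_a=\bb^{a+1}-\bb^a$ and let $K_a$ be the total number of updates to $\bc_a$. Put $K_{L+1}=0$.

\emph{Step 1: a potential.} Define
\[
\Psi_a(\bc)=\|\bd_a\|^2-\|\bd_a-\bc\|^2=2\langle\bc,\bd_a\rangle-\|\bc\|^2 .
\]
An update along $v$ increases $\Psi_a(\bc_a)$ by $2\tau|\langle v,\bd_a-\bc_a\rangle|-\tau^2>\tau^2$. Hence all loops terminate, and the final value of $\bc_a$ satisfies
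\begin{equation}\label{eq:potential}
24\sigma^2\Lambda K_a=\tau^2K_a\le\Psi_a(\bc_a)\le\|\bd_a\|^2\le4\sigma^2nk .
\end{equation}
In particular $K_a\le nk/6$. Hoeffding's lemma gives $\E e^{\langle\mathbf u,\bd_a\rangle}\le e^{\sigma^2\|\mathbf u\|^2}$ for every fixed $\mathbf u$. Taking $\mathbf u=\bc/(2\sigma^2)$ yields
\begin{equation}\label{eq:mgf}
\E\exp\big(\Psi_a(\bc)/(4\sigma^2)\big)\le1\qquad\text{for every fixed }\bc .
\end{equation}

\emph{Step 2: replaying the run.} An update is specified by the index of the call, a position in that call's list, and a sign. So the history of corrector $a$ is a word of length $K_a$ over an alphabet of at most $2Q$ letters. Since $e^\Lambda\ge4Q$, the sum of $e^{-\Lambda\cdot\mathrm{length}}$ over all words is at most $2$.

Fix $a\in\{2,\dots,L\}$ and condition on all $\bb^h$ with $h\notin\{a,a+1\}$. This does not change the law of $\bd_a$. Let $\omega$ be a triple of words, of total length $|\omega|$, whose third word is empty if $a=L$. Define the \emph{replay} of $\omega$ as follows. Correctors $a-1$, $a$ and $a+1$ make no tests. They carry out the updates listed in their words, ignoring any letter that names no vector. Everything else proceeds as in the real run.

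The replay never reads $\bb^a$ or $\bb^{a+1}$. Indeed, the other correctors do not use these vectors, and the output uses only $\bb^1$ and the correctors. Thus the final value $\bc^\omega$ of corrector $a$ in the replay is fixed by our conditioning. By \eqref{eq:mgf},
\[
\E\sum_\omega\exp\Big(\frac{\Psi_a(\bc^\omega)}{4\sigma^2}-\Lambda|\omega|\Big)\le8 .
\]
If $\omega$ consists of the true histories, induction on the calls shows that the replay equals the real run. By \eqref{eq:potential}, the corresponding term of the sum is at least $\exp(\Lambda(5K_a-K_{a-1}-K_{a+1}))$. Markov's inequality now gives
\[
\Pr(5K_a-K_{a-1}-K_{a+1}\ge1)\le8e^{-\Lambda}\le\frac1{Ln}.
\]

\emph{Step 3: geometric decay.} The counts are integers. So with probability at least $1-1/n$ we have $5K_a\le K_{a-1}+K_{a+1}$ for all $a\in\{2,\dots,L\}$. Starting from $K_{L+1}=0$, downward induction gives $K_a\le K_{a-1}/4$ for these $a$. Since $4^L\ge nk$, it follows that $K_L\le4^{1-L}nk/6<1$. Hence $\bc_L$ stays zero, and at the end of call $t$,
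\[
\hat\bs_t-\bs=\bb^1-\bb^{L+1}+\sum_{a=1}^L\bc_a=\sum_{a=1}^L(\bc_a-\bd_a).
\]
By the stopping rule, each summand has inner product at most $\tau$ in absolute value with every $v\in V_t$.
\end{proof}

\subsection{Nonconvex-Strongly Concave Min-Max Problems with a Private Attribute}

Write $z=(\theta,w)\in\R^d\times\WW$, and consider
\[
F(z)=\frac1n\sum_{i=1}^nf_i(z;s_i),\qquad\Phi(\theta)=\max_{w\in\WW}F(\theta,w),
\]
where the functions $f_i(\cdot;r)$, $r\in[k]$, are determined by non-sensitive data.

\begin{assumption}\label{ass:minmax}
The set $\WW\subset\R^{d_w}$ is compact and convex, with diameter at most $D$. On $\R^d\times\WW$, each $f_i(\cdot;r)$ is $\beta$-smooth and has gradient norm at most $G$. Each $F(\theta,\cdot)$ is $\mu$-strongly concave, where $0<\mu\le\beta$. Finally, $\Phi(\theta_0)-\inf\Phi\le\Delta$.
\end{assumption}

\begin{theorem}\label{thm:minmax}
Grant Assumption~\ref{ass:minmax}. Each of the following bounds on $\E\|\nabla\Phi(\hat\theta)\|^2$ is achieved by some protocol, with constants that depend only on $G,\beta,\mu,D,\Delta$:
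\begin{enumerate}
\item[(a)] $O(k\ln^5(nk)/(\eps^2n))$ under $(\eps,0)$-ISRL-DP, if $\eps\le\ln n$;
\item[(b)] $O(\sqrt k\,\gamma_\delta)$ under $(\eps,\delta)$-ISRL-DP, if $\eps\le2\ln(1/\delta)$;
\item[(c)] $O((\sqrt{d+d_w}\,\gamma_\delta)^{4/3})$ under $(\eps,\delta)$-ISRL-DP, if $\eps\le2\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

Let $\kappa=\beta/\mu$, and let $w^*(\theta)$ maximize $F(\theta,\cdot)$ over $\WW$.

\begin{lemma}[{\cite[Lemma 4.3]{LJJ20}}]\label{lem:danskin}
Under Assumption~\ref{ass:minmax}, $w^*$ is $\kappa$-Lipschitz, $\Phi$ is $2\kappa\beta$-smooth, and $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$.
\end{lemma}

In particular $\|\nabla\Phi\|\le G$ everywhere. All three protocols start from any $w_0\in\WW$ and iterate
\[
\theta_{t+1}=\theta_t-\eta g_t^\theta,\qquad w_{t+1}=\mathrm{Proj}_\WW\Big(w_t+\frac\mu{\beta^2}g^w_t\Big),\qquad\eta=\frac1{8\kappa^3\beta}.
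\]
They return a uniformly random $\theta_t$ with $0\le t<T$. They differ only in the estimate $g_t=(g_t^\theta,g_t^w)$ of $\nabla F(z_t)$. Write $\mathbf e_t=g_t-\nabla F(z_t)$.

\begin{lemma}\label{lem:gda}
There is a constant $C_0=C_0(\beta,\mu,D,\Delta)$ such that, for arbitrary estimates $g_t$,
\[
\sum_{t<T}\Big(\|\nabla\Phi(\theta_t)\|^2+\|z_{t+1}-z_t\|^2\Big)\le C_0\Big(1+\sum_{t<T}\|\mathbf e_t\|^2\Big).
\]
\end{lemma}

\begin{proof}
For a sequence $x$, write $|x|=(\sum_{t<T}\|x_t\|^2)^{1/2}$. Put $\chi=2\kappa^2$ and $\xi_t=\|w_t-w^*(\theta_t)\|$. The exact ascent map $w\mapsto\mathrm{Proj}_\WW(w+\mu\beta^{-2}\nabla_wF(\theta_t,w))$ fixes $w^*(\theta_t)$. By strong concavity and smoothness, it multiplies squared distances by at most $1-2\kappa^{-2}+\kappa^{-2}\le(1-1/\chi)^2$. Hence
\begin{equation}\label{eq:contract}
\|w_{t+1}-w^*(\theta_t)\|\le(1-1/\chi)\xi_t+\|\mathbf e_t\|/\beta .
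\end{equation}
By Lemma~\ref{lem:danskin}, $\xi_{t+1}$ exceeds the right side by at most $\kappa\eta\|g_t^\theta\|$. The triangle inequality for $|\cdot|$ gives $|\xi|\le D+(1-1/\chi)|\xi|+|\mathbf e|/\beta+\kappa\eta|g^\theta|$, that is,
\begin{equation}\label{eq:xi}
\beta|\xi|\le\chi\beta D+\chi|\mathbf e|+|g^\theta|/4 .
\end{equation}
Let $r_t=g_t^\theta-\nabla\Phi(\theta_t)$. Then $|r|\le\beta|\xi|+|\mathbf e|$, so $|r|^2\le2\chi^2(\beta D+2|\mathbf e|)^2+|g^\theta|^2/8$. Since $\kappa\beta\eta\le1/4$, smoothness of $\Phi$ gives
\[
\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac\eta2\|\nabla\Phi(\theta_t)\|^2-\frac\eta4\|g_t^\theta\|^2+\frac\eta2\|r_t\|^2 .
\]
Summing over $t$ yields
\[
\sum_{t<T}\|\nabla\Phi(\theta_t)\|^2+\frac38|g^\theta|^2\le\frac{2\Delta}\eta+2\chi^2(\beta D+2|\mathbf e|)^2 .
\]
Thus $|g^\theta|^2=O(1+|\mathbf e|^2)$, and by \eqref{eq:xi} the same holds for $|\xi|^2$. Finally, \eqref{eq:contract} gives $\|z_{t+1}-z_t\|\le\eta\|g_t^\theta\|+2\xi_t+\|\mathbf e_t\|/\beta$.
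\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Let $A_t$ be the matrix with columns $\nabla f_i(z_t;r)/n$. Then $\nabla F(z_t)=A_t\bs$ and $\|A_t\|_F^2\le kG^2/n$.

\textbf{(a)} Take $T=n$ and $Q=n^2k$. Collect reports as in Algorithm~\ref{alg:main}, and set $g_t=A_t\hat\bs_t$ with $\hat\bs_t=\textsc{Correct}(V(A_t))$. Privacy follows as in Theorem~\ref{thm:privacy}. By Lemma~\ref{lem:adaptive} and \eqref{eq:frob}, with probability at least $1-1/n$ every $\|\mathbf e_t\|^2$ is at most $(L\tau)^2kG^2/n$. Here $(L\tau)^2=216L^4\Lambda/\eps^2$. On this event apply Lemma~\ref{lem:gda} and divide by $T$. The complementary event contributes at most $G^2/n$.

\textbf{(b)} We may assume $\gamma_\delta\le1$. Take $T=\lceil\sqrt k/\gamma_\delta\rceil$, $\hat\bs_0=0$ and $\alpha=n/(kG^2)$. At step $t$, use $g_t=A_t\hat\bs_t$. Then obtain $A_t\bs+\zeta_t$ from a noisy sum with parameters $(T,G)$, and make the least-mean-squares update \cite{WH60}
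\[
\hat\bs_{t+1}=\hat\bs_t+\alpha A_t^\top(A_t\bs+\zeta_t-g_t).
\]
Lemma~\ref{lem:gauss} gives privacy. We have $\mathbf e_t=A_t(\hat\bs_t-\bs)$ and $\alpha\|A_t\|_F^2\le1$. The noise $\zeta_t$ is fresh, with variance $v=32TG^2\gamma_\delta^2$ per coordinate. Conditionally on the past,
\begin{align*}
\E\|\hat\bs_{t+1}-\bs\|^2&=\|\hat\bs_t-\bs\|^2-2\alpha\|\mathbf e_t\|^2+\alpha^2\|A_t^\top\mathbf e_t\|^2+\alpha^2v\|A_t\|_F^2\\
&\le\|\hat\bs_t-\bs\|^2-\alpha\|\mathbf e_t\|^2+\alpha v .
\end{align*}
The dimension does not appear because the noise enters only through $A_t^\top$. Since $\|\bs\|^2=n$, summation gives $\sum_t\E\|\mathbf e_t\|^2\le kG^2+Tv$. By Lemma~\ref{lem:gda}, $\E\|\nabla\Phi(\hat\theta)\|^2=O(k/T+T\gamma_\delta^2)=O(\sqrt k\,\gamma_\delta)$.

\textbf{(c)} We use the private SPIDER estimator of \cite{Arora23,LGhR23}. Put $v=(d+d_w)\gamma_\delta^2$ and $m=\lfloor(64C_0\beta^2v)^{-1/3}\rfloor$. If $m=0$, the claim follows from $\|\nabla\Phi\|\le G$. Otherwise take $T=m^2$. When $m$ divides $t$, let $g_t$ be a noisy sum for $\nabla F(z_t)$ with parameters $(m,G)$. At other steps, add to $g_{t-1}$ a noisy sum for $\nabla F(z_t)-\nabla F(z_{t-1})$ with parameters $(T,\beta\|z_t-z_{t-1}\|)$. Lemma~\ref{lem:gauss} gives privacy.

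The error $\mathbf e_t$ is the sum of the noise vectors drawn since the last multiple of $m$. These are martingale differences, with finite second moments by induction on $t$. Each occurs in at most $m$ errors, so
\[
\sum_{t<T}\E\|\mathbf e_t\|^2\le32vm^3\Big(G^2+\beta^2\sum_{t<T}\E\|z_{t+1}-z_t\|^2\Big).
\]
Since $32C_0\beta^2vm^3\le1/2$, the last sum is absorbed by the left side of Lemma~\ref{lem:gda}. Hence $\E\|\nabla\Phi(\hat\theta)\|^2=O(1/T)=O(v^{2/3})$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:utility} and~\ref{thm:all}}

Theorem~\ref{thm:utility} does not assume strong concavity, so we analyze FERMI directly. A nonnegative $\beta$-smooth function $f$ on $\R^d$ satisfies $\|\nabla f\|^2\le2\beta f$, as one sees by taking a gradient step of size $1/\beta$. Therefore
\begin{equation}\label{eq:self}
\Big(\frac1n\sum_i\|\nabla\FF_{iu}(\theta)\|\Big)^2\le\frac1n\sum_i\|\nabla\FF_{iu}(\theta)\|^2\le2\beta q_u(\theta).
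\end{equation}

\begin{lemma}\label{lem:fermi}
Grant Assumption~\ref{ass:basic}. For all $\theta,h\in\R^d$:
\begin{enumerate}
\item[(i)] $\nabla\FERMI(\theta)$ exists, equals $g(\theta,\bs)$, and has norm at most $G+\lambda kl\sqrt{2\beta}/\rho$;
\item[(ii)] $\FERMI(\theta+h)\le\FERMI(\theta)+\langle\nabla\FERMI(\theta),h\rangle+\frac B2\|h\|^2$;
\item[(iii)] if $\|A(\hat\bs-\bs)\|\le\nu\sqrt n\,\|A\|_F$ for all $A\in\mathcal M(\theta)$, then
$\|g(\theta,\hat\bs)-\nabla\FERMI(\theta)\|\le5\sqrt{2\beta}\,\lambda kl\,\nu/\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r,u$ and drop these indices. Let $\pi=P(\theta)/q(\theta)\in[0,1]$ and
\[
\Gamma=2\pi\nabla P(\theta)-\pi^2\nabla q(\theta)=\frac1n\sum_i(2\pi\bs_i-\pi^2)\nabla\FF_i(\theta).
\]
The coefficients in this sum lie in $[-1,1]$, so $\|\Gamma\|\le\sqrt{2\beta}$ by \eqref{eq:self}. Hold $\pi$ fixed and put $\varphi=P-\pi q=\frac1n\sum_i(\bs_i-\pi)\FF_i$. As functions on $\R^d$,
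\[
P^2/q=(2\pi P-\pi^2q)+\varphi^2/q .
\]
The first term is $\beta$-smooth and has gradient $\Gamma$ at $\theta$.

For the second term, note that $\varphi$ is $\beta$-smooth, $\varphi(\theta)=0$, $|\varphi|\le q$ and $\|\nabla\varphi\|\le\sqrt{2\beta q}$. Write $q'=q(\theta+h)$ and $\varphi'=\varphi(\theta+h)$. If $q'\le2\beta\|h\|^2$, then $\varphi'^2/q'\le q'\le2\beta\|h\|^2$. Otherwise, expanding $\varphi$ around $\theta+h$ gives
\[
|\varphi'|\le\sqrt{2\beta q'}\,\|h\|+\tfrac\beta2\|h\|^2\le\tfrac54\sqrt{2\beta q'}\,\|h\|,
\]
so $\varphi'^2/q'\le\frac{25}8\beta\|h\|^2$. In both cases,
\[
\big|(P^2/q)(\theta+h)-(P^2/q)(\theta)-\langle\Gamma,h\rangle\big|\le4\beta\|h\|^2 .
\]
Summing over $r,u$ with weights $\lambda/p_r\le\lambda/\rho$ proves (i) and (ii).

For (iii), evaluate everything at $\theta$. The matrices for $p$, $P$ and $J$ have Frobenius norms at most $\sqrt{1/n}$, $\sqrt{q/n}$ and $\sqrt{2\beta q/n}$. Here we used $\FF_i^2\le\FF_i$ and \eqref{eq:self}. So
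\[
|\hat p-p|\le\nu,\qquad|\hat P-P|\le\nu\sqrt q,\qquad\|\hat J-J\|\le\nu\sqrt{2\beta q}.
\]
Let $\hat\Gamma=2\hat\pi\hat J-\hat\pi^2\nabla q$. If $q=0$, then $\hat\Gamma=\Gamma=0$. Otherwise $|\hat\pi-\pi|\le\nu/\sqrt q$, and
\[
\hat\Gamma-\Gamma=2\hat\pi(\hat J-J)+(\hat\pi-\pi)\,\frac1n\sum_i(2\bs_i-\hat\pi-\pi)\nabla\FF_i .
\]
By \eqref{eq:self}, the last average has norm at most $2\sqrt{2\beta q}$. The factors $\sqrt q$ cancel, and $\|\hat\Gamma-\Gamma\|\le4\nu\sqrt{2\beta}$. Also $|1/\max(\hat p,\rho)-1/p|\le\nu/\rho^2$. Each of the $kl$ summands in \eqref{eq:plugin} therefore has error at most $4\nu\sqrt{2\beta}/\rho+\nu\sqrt{2\beta}/\rho^2\le5\nu\sqrt{2\beta}/\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Each list $V_t$ has at most $3kl\cdot nk=Q/T$ vectors and is determined by $\hat\bs_0,\dots,\hat\bs_{t-1}$. By Lemma~\ref{lem:adaptive} and \eqref{eq:frob}, with probability at least $1-1/n$ the hypothesis of Lemma~\ref{lem:fermi}(iii) holds at every step with
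\[
\nu^2=\frac{(L\tau)^2}n=\frac{216L^4\Lambda}{\eps^2n}.
\]
Lemma~\ref{lem:fermi}(ii) gives
\[
\FERMI(\theta_{t+1})\le\FERMI(\theta_t)-\frac{\|\nabla\FERMI(\theta_t)\|^2}{2B}+\frac{\|g(\theta_t,\hat\bs_t)-\nabla\FERMI(\theta_t)\|^2}{2B}.
\]
Sum this inequality on the good event, and use Lemma~\ref{lem:fermi}(i) on its complement. The result is
\[
\E\|\nabla\FERMI(\hat\theta)\|^2\le\frac{2B\Delta}n+\frac{50\beta\lambda^2k^2l^2}{\rho^4}\,\nu^2+\frac{(G+\lambda kl\sqrt{2\beta}/\rho)^2}n .
\]
Since $L,\Lambda=O(\ln n)$ and $\eps\le\ln n$, this is $O(\ln^5n/(\eps^2n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We use the min-max form of FERMI from \cite{fermi}. Let $\WW=[0,\rho^{-1/2}]^{k\times l}$ and
\[
f_i(\theta,W;r)=\ell(\theta,x_i,y_i)+\lambda\sum_u\FF_{iu}(\theta)\Big(\frac{2W_{ru}}{\sqrt{p_r}}-\sum_{r'}W_{r'u}^2\Big)-\lambda .
\]
Then $F=\widehat{\mathcal L}+\lambda\sum_{r,u}(2W_{ru}P_{ru}/\sqrt{p_r}-W_{ru}^2q_u)-\lambda$. This function is $2\lambda\mu_0$-strongly concave in $W$. Its maximizer $W_{ru}=P_{ru}/(q_u\sqrt{p_r})$ lies in $\WW$, and substituting it gives $\Phi=\FERMI$.

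Each $\FF_{iu}$ is bounded, smooth and $\sqrt{2\beta}$-Lipschitz, and $\WW$ is bounded. So Assumption~\ref{ass:minmax} holds with constants that do not depend on $d$, $\tn$ or $N$. Run whichever protocol of Theorem~\ref{thm:minmax} has the smallest bound. This choice depends only on public parameters.
\end{proof}

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Assouad's method. As in the convex lower bounds of \cite{Ghazi21,Ghazi24}, separate groups of records control separate coordinates of $\theta$. Interaction is handled by an inequality of Jayram \cite{Jayram09}, which was applied to distributed estimation in \cite{BGMNW16}. We include its short proof.

We identify probability laws with their densities and write $\mathsf H(\Pi,\Pi')=\int(\sqrt\Pi-\sqrt{\Pi'})^2$. The total variation distance is at most $\sqrt{\mathsf H}$.

\begin{lemma}[\cite{Jayram09}]\label{lem:jayram}
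Suppose the silos draw their attributes independently, each from either its default or its alternative distribution. Let $\Pi_I$ be the transcript law when exactly the silos in $I$ use the alternative. Then
\[
\mathsf H(\Pi_\emptyset,\Pi_{[N]})\le4\sum_j\mathsf H(\Pi_\emptyset,\Pi_{\{j\}}).
\]
\end{lemma}

\begin{proof}
Each message depends on the attributes of at most one silo, and there are finitely many attribute vectors. So, with respect to a common dominating measure, the transcript density is a product of $N$ factors, of which the $j$th depends only on the transcript and on silo $j$'s attributes. Averaging over independent inputs preserves this form. Hence $\Pi_I\Pi_{I'}=\Pi_\emptyset\Pi_{I\cup I'}$ for disjoint $I,I'$. With $x_I=\sqrt{\Pi_I}-\sqrt{\Pi_\emptyset}\in L^2$, it follows that $\|x_{I\cup I'}\|=\|x_I-x_{I'}\|$.

For disjoint sets $I_1,\dots,I_K$ with $K$ even, we get
\[
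\sum_{a<a'}\|x_{I_a\cup I_{a'}}\|^2=\sum_{a<a'}\|x_{I_a}-x_{I_{a'}}\|^2\le K\sum_a\|x_{I_a}\|^2 .
\]
A uniformly random perfect matching contains each pair with probability $1/(K-1)$. So the sets can be merged in pairs while multiplying $\sum_a\|x_{I_a}\|^2$ by at most $K/(K-1)$. Start from the singletons, pad with empty sets up to a power of two, and merge until one set remains. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $a\ge0$. Suppose $\Pi(O)\le(1+a)\Pi'(O)+\delta'$ for all events $O$, and likewise with $\Pi$ and $\Pi'$ exchanged. Then for $\eta\in[0,1]$,
\[
\mathsf H\big(\Pi,(1-\eta)\Pi+\eta\Pi'\big)\le4\eta^2a^2+4\eta\delta' .
\]
\end{lemma}

\begin{proof}
The hypothesis implies $\int(|\Pi'-\Pi|-a\Pi)_+\le2\delta'$. Where $|\Pi'-\Pi|\le2a\Pi$, the integrand of $\mathsf H$ is at most $\eta^2(\Pi'-\Pi)^2/\Pi\le4\eta^2a^2\Pi$. Elsewhere it is at most $\eta|\Pi'-\Pi|\le2\eta(|\Pi'-\Pi|-a\Pi)$. Integrating both bounds proves the claim.
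\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instance.} Give record $i$ the class probabilities $\FF_{i1}=\frac12+h_i$ and $\FF_{i2}=\frac12-h_i$. Divide each silo into $m=\lfloor\tn/8\rfloor\ge\tn/16$ blocks of eight records. Leftover records have $h_i=0$ and belong to group~2. Each block is attached to a coordinate $v\in[d]$. Its first four records have
\[
h_i(\theta)=\tfrac18\sin\theta_v,\quad\tfrac18\cos\theta_v,\quad0,\quad\tfrac14,
\]
and its last four have the negatives of these functions. Thus $q_1=q_2=\frac12$. Let every label be 1 and let $\ell(\theta,x,y)=1-\FF_y(x,\theta)$, so that $\widehat{\mathcal L}=\frac12$.

In each block, group~1 will consist of the fourth record and exactly one of the first three. According to which one it is, we say that the block is in state \emph{sin}, \emph{cos} or \emph{idle}. The frequency $p=p_1=2m/\tn\in[\frac18,\frac14]$ does not depend on the states, so giving it to the protocol reveals nothing.

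Put $H=\frac1n\sum_{i:s_i=1}h_i$. Every $P_{ru}-p_rq_u$ equals $\pm H$, so
\[
\FERMI=\frac12+\frac{4H^2}{p(1-p)} .
\]
Each block contributes between $\frac18$ and $\frac38$ to $nH$, so $p/16\le H\le3p/16$. Both assumptions therefore hold with the stated constants, and
\begin{equation}\label{eq:gradH}
\|\nabla\FERMI\|=\frac{8H}{p(1-p)}\|\nabla H\|\ge\frac12\|\nabla H\| .
\end{equation}

\textbf{Random attributes.} Let $b\in[m]$, to be chosen below, and let $U=\min(d,\lfloor m/b\rfloor)$. In every silo, attach $b$ blocks to each coordinate $v\in[U]$. The remaining blocks are attached arbitrarily and stay idle.

Draw $\omega\in\{\sin,\cos\}^U$ uniformly. Each silo may \emph{activate} each coordinate $v\in[U]$, independently of $\omega$ and of all other activations. If it does, its $b$ blocks for $v$ take state $\omega_v$. Otherwise they are idle. Let $X_v$ be the number of silos that activate $v$.

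Put $t=10^{-3}/(\eps\sqrt N)=10^{-3}\tn\gamma$. We choose $b$, the activation rule and a threshold $x$ in three cases.
\begin{enumerate}
\item[(1)] If $t\ge1$, take $b=\min(m,\lfloor t\rfloor)$. Every silo activates with probability $\eta=1$, and $x=N$.
\item[(2)] If $32/N\le t<1$, take $b=1$. Every silo activates with probability $\eta=t$, and $x=Nt/2$.
\item[(3)] Otherwise take $b=1$. Silo~1 always activates, the others never do, and $x=1$.
\end{enumerate}
In cases (1) and (3), $X_v=x$. In case (2), Chebyshev's inequality gives $\Pr(X_v<x)\le4/(Nt)\le1/8$.

\textbf{One coordinate.} Fix $v\in[U]$ and condition on the other entries of $\omega$. Let $\Pi^{\sin}$ and $\Pi^{\cos}$ be the transcript laws under the two values of $\omega_v$. We have
\[
|\partial_vH(\theta)|=\frac{bX_v}{8n}\cdot\begin{cases}|\cos\theta_v|&\text{if }\omega_v=\sin,\\ |\sin\theta_v|&\text{if }\omega_v=\cos.\end{cases}
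\]
With $O=\{\cos^2\hat\theta_v\ge\frac12\}$, it follows that
\begin{equation}\label{eq:test}
\Pr\Big((\partial_vH(\hat\theta))^2\ge\frac{b^2x^2}{128n^2}\Big)\ge\frac{\Pi^{\sin}(O)+\Pi^{\cos}(O^c)}2-\Pr(X_v<x).
\end{equation}
We claim that the right side is at least $1/32$.

In case (3), the two inputs differ in two records. Group privacy gives $\Pi^{\cos}(O)\le e^2\Pi^{\sin}(O)+4\delta$. Since $\delta\le1/8$, the right side of \eqref{eq:test} is at least $e^{-2}(1-4\delta)/2\ge1/32$.

In cases (1) and (2), we have $b\eps\le1$ and $\eta b\le t$. Apply Lemma~\ref{lem:jayram} with the following distributions. By default, a silo leaves its $b$ blocks for $v$ idle. Under the alternative, it puts them in state sin with probability $\eta$. In both, the other coordinates follow the rule above. Thus $\Pi_{[N]}=\Pi^{\sin}$.

We can write $\Pi_{\{j\}}=(1-\eta)\Pi_\emptyset+\eta\Pi'$, where the inputs behind $\Pi_\emptyset$ and $\Pi'$ can be coupled to differ in $2b$ records. By group privacy and averaging over the coupling, Lemma~\ref{lem:mix} applies with
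\[
a=e^{2b\eps}-1\le7b\eps,\qquad\delta'=2be^2\delta\le15b\delta .
\]
Using $\delta\le\eps/(8\sqrt N)$, we obtain
\[
\mathsf H(\Pi_\emptyset,\Pi^{\sin})\le4N(196t^2\eps^2+60t\delta)\le4(196\cdot10^{-6}+7.5\cdot10^{-3})<\frac1{16}.
\]
The same bound holds for $\Pi^{\cos}$, with the same $\Pi_\emptyset$. So $\Pi^{\sin}$ and $\Pi^{\cos}$ are within total variation distance $\frac12$, and the right side of \eqref{eq:test} is at least $\frac14-\frac18$. This proves the claim.

\textbf{Summing over coordinates.} Write $\gtrsim$ for inequality up to a universal constant. By \eqref{eq:gradH} and \eqref{eq:test}, on average over the random attributes,
\[
\E\|\nabla\FERMI(\hat\theta)\|^2\gtrsim U\Big(\frac{bx}n\Big)^2\gtrsim\min\Big(d,\frac\tn b\Big)\Big(\frac{bx}n\Big)^2 .
\]
In case (1), $bx/n=b/\tn\gtrsim\min(1,\gamma)$, so this is $\gtrsim\min\{1,\gamma,d\gamma^2\}$. In cases (2) and (3), $b=1$ and $x\ge Nt/32$. Then $x/n\gtrsim\gamma$, and the bound is $\gtrsim\min(d,\tn)\gamma^2$. Since $\tn\gamma^2=1/(\eps^2\tn N)$, each case gives the stated bound on average. Some attribute vector in the support attains at least the average.
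\end{proof}

\end{document}
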